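# When Logistic Classifier Chains Can Replace Pairwise Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifier chains with logistic base learners are often regarded as a tractable form of the fully connected pairwise conditional random field (CRF). The two models differ, and we determine what the difference costs. Consider a CRF with $m$ labels, unary scores affine in the instance, and a coupling matrix $J$ of squared Frobenius norm at most $F$. We construct a randomly ordered logistic chain whose expected log-loss regret, summed over all labels, is at most $\frac F2\ln(1+m\ln 4/F)$. For $F\ge1$ and $m/F\to\infty$, this is optimal in the worst case, including the leading constant, even if the order is optimized. For Hamming loss with marginal inference, there is a threshold at spectral norm one. If $\|J\|\le\lambda<1$ and $F=o(m)$, the same chain has vanishing regret, and such a chain can be learned by norm-constrained convex optimization. For every $\lambda>1$, there are CRFs with $\|J\|\le\lambda$ and bounded $F$ on which every logistic chain, in every order, has regret bounded away from zero under greedy or marginal inference.

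## 1 INTRODUCTION

A natural model of label dependence in multi-label classification is the CRF with one interaction for each pair of labels [8, 12]. Inference in this model is intractable in general, which also obstructs training [7]. Classifier chains [17] and their probabilistic version [5] are much easier to use. They are trained by binary classification, and one pass through the labels produces an exact sample from the model.

In their analysis of chaining, Dembczyński, Waegeman and Hüllermeier [6] derive regret bounds for chains whose conditional probabilities are perfect. To connect this setting with practice, they state that a logistic chain has the form of a pairwise CRF. They also attribute an observed gain over binary relevance in Hamming loss to the chain's richer hypothesis space. The identification of the two models is not exact, however, because the normalizers of the base classifiers depend on earlier labels. This leaves a basic question open: if the labels do follow a CRF, what is lost by using a logistic chain?

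Earlier work does not answer it. Consistency is known when the logistic chain is correctly specified [21]. Expansions of the marginals of a pairwise model [4] concern weak interactions. The label bias argument [12] and complexity-theoretic separations [13] show that local normalization can be restrictive, but give no rates for our problem. The closest quantitative results are mean-field bounds [10, 3], which provide a product distribution within reverse Kullback–Leibler divergence $O(\sqrt{mF})$ of the CRF. The scores of that distribution depend nonlinearly on the instance, so it is not a logistic chain. Label order and error propagation have been studied largely by experiment [18, 20].

In this paper, we answer the question for log-loss and Hamming loss. After defining the models in Sections 2 and 3, we show in Section 4 that the worst-case log-loss regret of the best chain is $(\frac12+o(1))F\ln(m/F)$ when $F\ge1$ and $m/F\to\infty$. A random order attains this value. In Section 5, we show that errors do not accumulate along our chains when the spectral norm of the couplings stays below one and $F=o(m)$. The underlying inequality holds for arbitrary label distributions and gives a learning guarantee. Above one, no choice of weights or order achieves vanishing Hamming regret in the worst case under greedy or marginal inference. We close with an example that explains how chaining can beat linear binary relevance although the labels are almost conditionally independent.

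## 2 MULTI-LABEL CLASSIFICATION

An instance $X\in\mathbb R^d$ has a label vector $Y\in\{-1,+1\}^m$ with conditional distribution $P_x$ and means $\mu_i(x)=\mathbb E[Y_i\mid X=x]$. Logarithms are natural. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|J\|_{\mathrm F}^2=\sum_{i,j}J_{ij}^2$.

### 2.1 Log-Loss and Hamming Regret

The log-loss regret of a model $Q$ is
$$r_{\log}(Q)=\mathbb E\,\mathrm{KL}(P_X\|Q_X).$$
It is not divided by $m$. The Hamming loss $L_H(y,h)$ is the fraction of coordinates in which $y$ and $h$ differ. The corresponding regret of a classifier $h$ is
$$r_H(h)=\frac1{2m}\sum_{i=1}^m\mathbb E\big[\,|\mu_i(X)|-h_i(X)\mu_i(X)\big].\tag{1}$$
*Marginal inference* predicts the signs of the label means under $Q_x$, and we write $r_H(Q)$ for its regret. Ties are always resolved as $+1$.

Let $\bar d(P,Q)$ be the minimum of $\mathbb E L_H(Y,Y')$ over all couplings of $P$ and $Q$. Predicting the sign of an estimate $\hat\mu_i$ costs at most $|\mu_i-\hat\mu_i|$ on label $i$. Hence
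$$r_H(Q)\le2\,\mathbb E\,\bar d(P_X,Q_X).\tag{2}$$
The same bound holds for the risk minimizer under $Q$ of any loss with $|L(y,h)-L(y',h)|\le L_H(y,y')$, since each conditional risk changes by at most $\bar d$.

### 2.2 Pairwise Conditional Random Fields

Throughout, a CRF is a model
$$P_x(y)\propto\exp\big(\langle b(x),y\rangle+\tfrac12y^\top Jy\big),\tag{3}$$
where $b:\mathbb R^d\to\mathbb R^m$ is affine and $J$ is symmetric with zero diagonal. This is the representation used in [6, 7]. If every label interacts with $q$ others at strength $O(1/q)$, then $\|J\|_{\mathrm F}^2=O(m/q)$. Fully connected models with couplings $O(1/m)$ thus have bounded Frobenius norm.

Our lower bounds use the case $J_{ij}=\beta/m$ for $i\ne j$, with $\beta>0$, and its Hubbard–Stratonovich representation [9]. Given the labels, draw $T\sim\mathcal N(\frac\beta m\sum_iy_i,\frac\beta m)$. The joint density is then proportional to $\exp(\sum_i(b_i+T)y_i-mT^2/(2\beta))$. Given $T$, the labels are therefore independent with means $\tanh(b_i+T)$. The density of $T$ is proportional to $e^{m\Phi_m(T)}$, where
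$$\Phi_m(T)=\frac1m\sum_i\ln\cosh(b_i+T)-\frac{T^2}{2\beta}.\tag{4}$$

## 3 LOGISTIC CLASSIFIER CHAINS

Let $\ell(y,g)=\ln(2\cosh g)-yg$ be the logistic loss. Its derivatives in $g$ satisfy $|\ell'|\le2$ and $0<\ell''\le1$. A *logistic chain* consists of a label order, which does not depend on $x$, and scores $g_i$ that are affine in $x$ and in the labels preceding $i$. It defines
$$Q_x(y)=\prod_ie^{-\ell(y_i,g_i)},$$
so label $i$ has conditional mean $\tanh g_i$. *Greedy inference* sets each label in turn to the sign of its score.

Already for two labels, this need not have the form (3). If $g_2=x+y_1$, the normalizer $2\cosh g_2$ changes the coefficient of $y_1$ by a bounded nonconstant function of $x$.

The following chain is used in all our upper bounds. Fix $F>0$ and put
$$\tau=\frac F{F+m\ln4},\qquad \kappa=\frac F2\ln\frac1\tau=\frac F2\ln\Big(1+\frac{m\ln4}F\Big).$$
Draw independent uniform times $t=(t_1,\dots,t_m)$ in $[0,1]$ and order the labels by increasing time. For an affine map $b$ and any $m\times m$ matrix $J$, the *rescaled chain* $Q^t$ has scores
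$$g_i=\begin{cases}0,&t_i\le\tau,\\[2pt] b_i(x)+\dfrac1{t_i}\displaystyle\sum_{j:\,t_j<t_i}J_{ij}y_j,&t_i>\tau.\end{cases}\tag{5}$$
Each classifier treats its predecessors as a random sample of all labels and extrapolates from them. Such extrapolation is familiar from algorithms for dense constraint problems [2], particularly the random-order greedy algorithm of Mathieu and Schudy [15]. The rescaling is also that of dropout, whose effect on logistic loss was studied through a second-order expansion in [23].

## 4 APPROXIMATION IN LOG-LOSS

### 4.1 A Random Order

The first result compares the chain with classifiers that are allowed to see all other labels.

**Theorem 1** *Let $J$ have zero diagonal and $\|J\|_{\mathrm F}^2\le F$. For all $x$ and $y$,*
$$\mathbb E_t\big[-\ln Q^t_x(y)\big]\le\sum_i\ell\big(y_i,b_i(x)+(Jy)_i\big)+\kappa.\tag{6}$$
*If $P$ is the CRF with parameters $(b,J)$, then $\mathbb E_t\mathrm{KL}(P_x\|Q_x^t)\le\kappa$ for every $x$.*

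Proof: Put $g_i^*=b_i(x)+(Jy)_i$ and $F_i=\sum_jJ_{ij}^2$. Given $t_i=s>\tau$, the other labels precede $i$ independently with probability $s$. Thus $g_i$ has mean $g_i^*$ and variance $F_i(1-s)/s$. Since $\ell''\le1$,
$$\mathbb E[\ell(y_i,g_i)\mid t_i=s]\le\ell(y_i,g_i^*)+F_i\frac{1-s}{2s}.$$
For $s\le\tau$, the loss is $\ln2\le\ell(y_i,g_i^*)+\ln2$. Integrating over $s$ and summing over $i$ bounds the total excess by
$$m\tau\ln2+\frac F2\Big(\ln\frac1\tau-(1-\tau)\Big)=\kappa.$$

Under the CRF, $\ell(y_i,g_i^*)=-\ln P_x(y_i\mid y_{-i})$. The sum in (6) therefore has expectation $\sum_iH(Y_i\mid Y_{-i},X=x)$. By the chain rule for entropy, this is at most $H(Y\mid X=x)$. ∎

For a given order, log-loss separates over the base classifiers. Ordinary training by $m$ independent logistic regressions, at its population optimum, thus inherits the bound for a uniformly random order. It need not know $J$ or $F$.

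### 4.2 Optimizing the Order

Let $\Gamma(m,F)$ be the supremum of $\inf_Qr_{\log}(Q)$ over all instance distributions, in any dimension, and all CRFs with $\|J\|_{\mathrm F}^2\le F$. The infimum ranges over logistic chains with arbitrary order and weights. The next theorem shows that neither choice improves the leading term in the worst case.

**Theorem 2** *Uniformly over $F\ge1$, as $m/F\to\infty$,*
$$\Gamma(m,F)=\big(\tfrac12+o(1)\big)F\ln(m/F).$$

The reason is that a classifier can use its $k$ predecessors to recover a nonlinear function of $x$, but must then accept sampling noise of variance proportional to $1/k$. We first establish this for one block of labels.

Fix $\beta\in(0,1)$ and $\delta>0$. Let $\theta(x)$ be the unique solution of $\theta=x+\beta\tanh\theta$, and put $u(x)=\tanh\theta(x)$. The function $u$ is the inverse of $z\mapsto\operatorname{artanh}z-\beta z$, so it is increasing and strictly concave on $[0,\infty)$. Let $v=1-u(2\delta)^2$.

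**Lemma 1** *Let $X$ be uniform on $\{0,\delta,2\delta\}$. For the CRF on $n$ labels with $b_i(x)=x$ and $J_{ij}=\beta/n$ for $i\neq j$,*
$$\inf_Qr_{\log}(Q)\ge\big(\tfrac12\beta^2v^2-o(1)\big)\ln n\qquad(n\to\infty).$$

Proof: Put $\Theta=X+T$, with $T$ as in Section 2.2. Given $X=x$, its density is proportional to $e^{-nV}$, where $V(z)=(z-x)^2/(2\beta)-\ln\cosh z$. We have $V'(\theta(x))=0$ and $V''\ge(1-\beta)/\beta$. Integration by parts gives $n\mathbb E[(\Theta-\theta(x))V'(\Theta)\mid x]=1$, and hence
$$\mathbb E[(\Theta-\theta(x))^2\mid x]\le\frac\beta{n(1-\beta)}.\tag{7}$$
Given $(X,Y)$, the variable $\Theta$ is Gaussian with variance $\beta/n$. Since Gaussians maximize entropy at a given variance, $I(\Theta;Y\mid X)\le\frac12\ln\frac1{1-\beta}$.

Write $\mathrm{kl}(z,g)=\ln\cosh g-\ln\cosh z-(g-z)\tanh z$ for the divergence between binary distributions with scores $z$ and $g$. The labels are exchangeable, so we may take the order to be $1,\dots,n$. They are independent given $(\Theta,X)$, and therefore
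$$r_{\log}(Q)=\sum_{k=0}^{n-1}\mathbb E\,\mathrm{kl}(\Theta,g_{k+1})-I(\Theta;Y\mid X).\tag{8}$$
Let $M_k$ be the average of the first $k$ labels. By convexity, averaging a score over permutations of these labels does not increase its loss. For $k\ge1$, the $k$-th term in (8) is thus at least
$$\rho_{k,n}=\inf_{a,c,w}\mathbb E\,\mathrm{kl}(\Theta,a+cX+wM_k).$$

We claim that $\liminf k\rho_{k,n}\ge\beta^2v^2/2$ whenever $k\to\infty$ and $k/n\to0$. It suffices to consider a subsequence of scores $g=a_k+c_kX+w_kM_k$ along which $k\,\mathbb E\,\mathrm{kl}(\Theta,g)$ has a finite limit.

Condition on one of the three values of $x$. By (7), $\sqrt k(\Theta-\theta(x))\to0$ in probability. The central limit theorem, applied conditionally on $\Theta$, gives
$$N_k:=\sqrt k(M_k-u(x))\Rightarrow N\sim\mathcal N(0,1-u(x)^2).$$
For $z$ in a bounded interval, $\mathrm{kl}(z,g)$ is at least a positive constant times $\min\{(g-z)^2,1\}$. Consequently, the sequence
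$$\sqrt k(g-\theta(x))=B_k(x)+w_kN_k$$
is tight, where
$$B_k(x)=\sqrt k\big(a_k+(c_k-1)x+(w_k-\beta)u(x)\big)$$
is deterministic. Because $N$ is nondegenerate, both $w_k$ and $B_k(x)$ are bounded.

Take the second difference of $B_k$ over $x=0,\delta,2\delta$. The affine part vanishes, while the second difference of $u$ is nonzero. Hence $w_k\to\beta$. Along a further subsequence, $B_k(x)\to B(x)$ for each $x$, and Taylor expansion yields
$$k\,\mathrm{kl}(\Theta,g)\Rightarrow\tfrac12(1-u(x)^2)(B(x)+\beta N)^2.$$
The limit has expectation at least $\beta^2v^2/2$, so Fatou's lemma proves the claim.

Summing (8) over $\ln n\le k\le n/\ln n$, and discarding the other nonnegative terms, proves the lemma. ∎

Proof of Theorem 2: The upper bound follows by averaging Theorem 1 over $X$ and choosing a suitable $t$.

For the lower bound, take $q=\lfloor F/\beta^2\rfloor$ independent copies of the model in Lemma 1. Each has its own coordinate of $X$ and $n=\lfloor m/q\rfloor$ labels. Any remaining labels are independent fair signs. Then $\|J\|_{\mathrm F}^2\le F$, and $q\beta^2\ge(1-\beta^2)F$ because $F\ge1$.

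Given any chain, replace in each score the contribution of all other blocks and remaining labels by its expectation. By independence and Jensen's inequality, the loss does not increase. We obtain a separate logistic chain on each block. Since entropy is additive over blocks,
$$\Gamma(m,F)\ge\big(\tfrac12(1-\beta^2)v^2-o(1)\big)F\ln(m/F).$$
Choosing $\beta$ and $\delta$ small makes $(1-\beta^2)v^2$ arbitrarily close to one. ∎

## 5 PREDICTION UNDER HAMMING LOSS

Log-loss evaluates each classifier on the true preceding labels. During inference, it receives labels generated by the chain, so a few early errors may affect all later decisions. Theorem 1 alone therefore does not give a small Hamming regret. We show that the spectral norm separates two regimes.

### 5.1 Below the Threshold

The next theorem makes no assumption on the true distribution. It is a transportation inequality in the sense of Marton [14], with an additive term $F$. Its hypotheses allow unbounded absolute row sums of $J$.

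**Theorem 3** *Let $\lambda\in(\frac12,1)$ and $C_\lambda=200/(2\lambda-1)$. Fix $x$, and let $Q^t$ be the rescaled chain of any $(b,J)$ with $\|J\|\le\lambda$ and $\|J\|_{\mathrm F}^2\le F$. For any distribution $P$ on $\{-1,+1\}^m$, put $K=\mathbb E_t\mathrm{KL}(P\|Q_x^t)$. Then*
$$\mathbb E_t\,\bar d(P,Q_x^t)\le C_\lambda\Big(\frac{F+K}m\Big)^{1-\lambda}.$$
*The same bound holds for $\bar d(P,\xi)$, where $\xi$ is the product distribution whose means solve $u=\tanh(b(x)+Ju)$.*

The solution $u$ exists and is unique by contraction. The difficulty is that the errors of the classifiers depend on the random order. The following lemma allows arbitrary dependence of this kind. Its use of symmetrization follows the study of random submatrices in [19]. Let $J_j$ denote column $j$ of $J$.

**Lemma 2** *Let $J$ be as in Theorem 3, and let $e\in[-2,2]^m$ be a random vector that may depend on $t$. Define*
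$$D(s)^2=\sum_j\mathbb E[e_j^2\mid t_j=s],\qquad A(s)=\int_0^sD(r)\,dr.$$
*For every $s\in(0,1]$,*
$$\Big(\mathbb E\Big\|\sum_{j:\,t_j<s}e_jJ_j\Big\|^2\Big)^{1/2}\le\lambda A(s)+4\sqrt{sF}.$$

Proof: Write $\chi_j=\mathbf 1\{t_j<s\}$ and $V=\sum_j\chi_je_jJ_j$. For $\eta>0$, put $a(r)=D(r)+\eta$, $\alpha=\int_0^sa(r)\,dr$ and $c=4\sqrt{sF}$. The function
$$\varphi_r(z)=\max_{|e|\le2}\Big(ez-\frac{\lambda e^2}{2a(r)}\Big)$$
is 2-Lipschitz and at most $a(r)z^2/(2\lambda)$. For every $w\in\mathbb R^m$, we have $\langle w,V\rangle\le U+G(w)$, where
$$U=\sum_j\frac{\lambda\chi_je_j^2}{2a(t_j)},\qquad G(w)=\sum_j\chi_j\varphi_{t_j}(\langle w,J_j\rangle).$$
These satisfy
$$\mathbb EU\le\frac{\lambda\alpha}2,\qquad \mathbb EG(w)\le\frac\alpha{2\lambda}\|J^\top w\|^2\le\frac{\lambda\alpha}2\|w\|^2.$$
Maximizing $\langle w,V\rangle-(\lambda\alpha+c)\|w\|^2/2$ over $w$ gives
$$\frac{\|V\|^2}{2(\lambda\alpha+c)}\le U+\sup_w\Big\{G(w)-\mathbb EG(w)-\frac c2\|w\|^2\Big\}.\tag{9}$$

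The summands of $G$ are independent, because $G$ no longer involves $e$. Let $\sigma_j$ be independent fair signs. Symmetrization bounds the expected supremum in (9) by
$$2\,\mathbb E\sup_w\Big\{\sum_j\sigma_j\chi_j\varphi_{t_j}(\langle w,J_j\rangle)-\frac c4\|w\|^2\Big\}.$$
We use the contraction inequality in the following form [16]. If $|f_j(w)-f_j(w')|\le|h_j(w)-h_j(w')|$ for all $j,w,w'$, then, for any function $q$,
$$\mathbb E_\sigma\sup_w\Big\{q(w)+\sum_j\sigma_jf_j(w)\Big\}\le\mathbb E_\sigma\sup_w\Big\{q(w)+\sum_j\sigma_jh_j(w)\Big\}.$$
Applied conditionally on $t$, it bounds the symmetrized expression by
$$2\,\mathbb E\sup_w\Big\{2\Big\langle w,\sum_j\sigma_j\chi_jJ_j\Big\rangle-\frac c4\|w\|^2\Big\}=\frac8c\,\mathbb E\Big\|\sum_j\sigma_j\chi_jJ_j\Big\|^2\le\frac{8sF}c=\frac c2.$$
Taking expectations in (9) yields $\mathbb E\|V\|^2\le(\lambda\alpha+c)^2$. Let $\eta\to0$. ∎

Proof of Theorem 3: Put $\Delta=(F+K)/m$. We may assume $\Delta<1$, and we have $\tau\le\Delta$. We treat two experiments together. In the first, $Y\sim P$ independently of $t$. In the second, $Y\sim Q_x^t$ given $t$.

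In either experiment, let $p_i$ be the conditional mean of $Y_i$ given $t$ and the preceding labels. Put $e_i=p_i-u_i$, define $D$ and $A$ as in Lemma 2, and let
$$R(s)^2=\sum_i\mathbb E[(p_i-\tanh g_i)^2\mid t_i=s].$$
In the first experiment, the chain rule for divergence and Pinsker's inequality give $\int_0^1R^2\le2K$. In the second, $R=0$.

With $\chi_j=\mathbf 1\{t_j<s\}$, consider
$$Z(s)=\sum_j(\chi_jY_j-su_j)J_j=\sum_j\chi_je_jJ_j+\sum_j\chi_j(Y_j-p_j)J_j+\sum_j(\chi_j-s)u_jJ_j.$$
Given $t$, the second sum on the right consists of martingale differences. The third consists of independent centered terms. Each has second moment at most $sF$. Lemma 2 therefore gives
$$(\mathbb E\|Z(s)\|^2)^{1/2}\le\lambda A(s)+6\sqrt{sF}.\tag{10}$$

For $t_i>\tau$, definition (5) shows that $g_i-b_i(x)-(Ju)_i=Z_i(t_i)/t_i$. Since $\tanh$ is 1-Lipschitz,
$$|e_i|\le|p_i-\tanh g_i|+|Z_i(t_i)|/t_i.$$
In both experiments, the law of the labels arriving before $s$ does not depend on the exact times of the later labels. Hence
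$$\mathbb E[Z_i(s)^2\mid t_i=s]=\mathbb E[Z_i(s)^2\mid t_i>s]\le\frac{\mathbb EZ_i(s)^2}{1-s}.$$
Together with (10) and Minkowski's inequality, this yields, for almost every $s>\tau$,
$$A'(s)=D(s)\le R(s)+\frac{\lambda A(s)+6\sqrt{sF}}{s\sqrt{1-s}}.$$

We have $A(\Delta)\le2\Delta\sqrt m$ and
$$\int_s^1\frac{dr}{r\sqrt{1-r}}=\ln\frac{(1+\sqrt{1-s})^2}{s}\le\ln\frac4s.$$
Grönwall's inequality on $[\Delta,1]$ now gives
$$A(1)\le8\sqrt m\,\Delta^{1-\lambda}+4\int_\Delta^1s^{-\lambda}R(s)\,ds+24\sqrt F\int_\Delta^1\frac{s^{-\lambda-1/2}}{\sqrt{1-s}}\,ds.$$
By Cauchy–Schwarz, the first integral is at most $\sqrt{2K}\,\Delta^{1/2-\lambda}/\sqrt{2\lambda-1}$. Splitting the second at $s=1/2$ bounds it by $7\Delta^{1/2-\lambda}/(2\lambda-1)$. Since $F,K\le m\Delta$, we conclude that $A(1)\le C_\lambda\sqrt m\,\Delta^{1-\lambda}$.

Finally, given $t$, generate $Y$ and a sample of $\xi$ in the same order, using a common uniform random number for each label. They disagree on label $i$ with conditional probability $|e_i|/2$. Their expected Hamming loss is therefore
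$$\frac1{2m}\sum_i\mathbb E|e_i|\le\frac{A(1)}{2\sqrt m}\le\frac{C_\lambda}2\Delta^{1-\lambda}.$$
This bounds both $\bar d(P,\xi)$ and $\mathbb E_t\bar d(Q_x^t,\xi)$. The triangle inequality completes the proof. ∎

Averaging over $X$, and using (2) and concavity, gives
$$\mathbb E_t\,r_H(Q^t)\le2C_\lambda\Big(\frac{F+\mathbb E_t\,r_{\log}(Q^t)}m\Big)^{1-\lambda}\tag{11}$$
for every data distribution. Thus it is the *average* log-loss regret of the base classifiers that matters. Their total regret may grow with $m$.

This suggests a training method. Write $b(x)=Wx$, with any intercept included as a constant feature. Minimize $\mathbb E[-\ln Q_X^t(Y)]$ subject to
$$\|W\|_{\mathrm F}^2\le mB^2,\qquad\|J\|_{\mathrm F}^2\le F,\qquad\|J\|\le\lambda.\tag{12}$$
As in order-agnostic training [22], every example receives a fresh order. Here the problem is convex, and projection onto the constraints on $J$ needs one singular value decomposition.

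**Corollary 1** *Let the labels follow a CRF with $\|J\|\le\lambda\in(\frac12,1)$ and $\|J\|_{\mathrm F}^2\le F$.*

*(a) For every instance distribution, its rescaled chain has expected Hamming regret at most $2C_\lambda((F+\kappa)/m)^{1-\lambda}$. For fixed $\lambda$, this tends to zero if $F=o(m)$.*

*(b) Suppose also that $\|X\|\le1$ and that the true parameters satisfy (12) for known $B,F,\lambda$. Averaged projected stochastic gradient descent on $n$ independent examples, followed by label-wise majority voting over $N$ samples from the learned chain, has expected Hamming regret at most*
$$2C_\lambda\Big(\frac{F+\kappa}m+\frac{2(B+\sqrt{2\kappa})}{\sqrt n}\Big)^{1-\lambda}+\frac1{\sqrt N}.$$

Proof: Part (a) follows from Theorem 1 and (11).

For (b), the bound $|\ell'|\le2$ shows that the stochastic gradients satisfy
$$\|\nabla_W\|_{\mathrm F}^2\le4m,\qquad\mathbb E\|\nabla_J\|_{\mathrm F}^2\le4m\int_\tau^1\frac{ms}{s^2}\,ds=4m^2\ln\frac1\tau.$$
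Consider projected gradient descent started at zero, with a comparator of norm at most $\rho$ and gradient second moments at most $G^2$. With step size $\rho/(G\sqrt n)$, its expected linearized regret is at most $\rho G\sqrt n$ [24]. Apply this separately to $W$ and $J$. By convexity, the averaged iterate exceeds the objective at the true parameters by at most $2m(B+\sqrt{2\kappa})/\sqrt n$ in expectation.

Theorem 1, inequality (11) and concavity give the first term. Sampling estimates each label mean with expected absolute error at most $1/\sqrt N$, which gives the second. ∎

For fixed $B$, $F$ and $\lambda$, and sufficiently many labels, $O(\log m)$ training examples thus suffice for any fixed accuracy.

### 5.2 Above the Threshold

Beyond spectral norm one, the failure is not caused by our construction or training method. It affects the entire model class.

**Theorem 4** *For every $\lambda>1$, there is $c>0$ such that the following holds for all sufficiently large $m$. There is a CRF with $\|J\|\le\lambda$, $\|J\|_{\mathrm F}^2\le\lambda^2$ and $X\sim\mathcal N(0,I_m)$ on which every logistic chain has Hamming regret at least $c$. This holds for every order, and for both greedy and marginal inference.*

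Proof: Take $J_{ij}=\lambda/m$ for $i\ne j$ and $b_i(x)=\delta(x_i-\bar x)$, where $\bar x$ is the average coordinate. We show that the labels follow one of two global patterns, and that the early classifiers cannot tell which. The first fact is the known phase selection in the random-field Curie–Weiss model [1]. We prove the version needed here.

*Step 1: the true marginals.* For a standard Gaussian $N$, let
$$\Phi(T)=\mathbb E\ln\cosh(T+\delta N)-T^2/(2\lambda).$$
At $\delta=0$, this even function has exactly two maximizers. They are nonzero and have negative second derivative, because $\lambda>1$. As $\delta\to0$, the function and its first two derivatives converge uniformly. We can therefore fix $\delta>0$ such that $\Phi$ has exactly two maximizers $\pm\theta$, with $\theta>0$ and
$$\Pr(|\delta N|>\theta/2)\le1/10.\tag{13}$$

By the law of large numbers and the Lipschitz property of $\ln\cosh$, the function $\Phi_m$ in (4) converges to $\Phi$ uniformly on compact sets, in probability. Its tails are controlled by $\Phi_m(T)\le\Phi_m(0)+|T|-T^2/(2\lambda)$. Hence the auxiliary variable satisfies $|T|\to\theta$ in probability.

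The log-ratio of its conditional densities at $z$ and $-z$ is
$$S_z(x)=\sum_i\psi_z(x_i-\bar x),\qquad\psi_z(a)=\ln\cosh(z+\delta a)-\ln\cosh(z-\delta a).$$
Write $S=S_\theta$ and $\psi=\psi_\theta$. Taylor expansion in $\bar X$ gives
$$S(X)=\sum_i\big(\psi(X_i)-X_i\,\mathbb E\psi'(N)\big)+o_P(\sqrt m).$$
The function $\psi$ is odd, bounded and not identically zero, so it is not linear. Thus $S(X)/\sqrt m$ converges to a nondegenerate centered Gaussian.

We use the Gaussian Poincaré inequality $\operatorname{Var}f(X)\le\mathbb E\|\nabla f(X)\|^2$. The function $\partial_zS_z$ is odd in $x$ and has gradient norm at most $2\delta\sqrt m$. Therefore $\mathbb E|\partial_zS_z(X)|\le2\delta\sqrt m$, and
$$\mathbb E\sup_{|z-\theta|\le\eta}|S_z(X)-S(X)|\le4\eta\delta\sqrt m.$$
Consider the event that this supremum is at most $\sqrt{\eta m}$ and $|S(X)|\ge2\sqrt{\eta m}$. Its probability tends to one as first $m\to\infty$ and then $\eta\to0$. On this event, the $\eta$-neighborhood of $\theta\operatorname{sgn}S(X)$ has at least $e^{\sqrt{\eta m}}$ times the conditional mass of its reflection.

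It follows that $T-\theta\operatorname{sgn}S(X)\to0$ in probability. Since $\mu_i(X)=\mathbb E[\tanh(b_i(X)+T)\mid X]$,
$$\max_i\big|\mu_i(X)-\tanh\big(b_i(X)+\theta\operatorname{sgn}S(X)\big)\big|\to0\quad\text{in probability}.\tag{14}$$

*Step 2: a reflection that the early classifiers cannot detect.* Fix a chain and put $k=\lfloor\varepsilon m\rfloor$, with $\varepsilon$ chosen below. Let $\Pi$ be the orthogonal projection onto the span of the instance weight vectors of its first $k$ classifiers. Then $X'=2\Pi X-X$ is standard Gaussian and $\Pi X'=\Pi X$. Both inference methods therefore predict the same first $k$ labels at $X$ and $X'$.

The matrix $\Sigma=\mathbb E[\nabla S(X)\nabla S(X)^\top]$ is invariant under coordinate permutations, annihilates the all-ones vector, and has trace at most $4\delta^2m$. Its other $m-1$ eigenvalues are equal, so $\|\Sigma\|\le8\delta^2$. The Poincaré inequality in the range of $\Pi$ gives
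$$\mathbb E\operatorname{Var}\big(S(X)\mid(I-\Pi)X\big)\le\operatorname{tr}(\Pi\Sigma)\le8\delta^2k.$$
The Gaussian vectors $X$ and $-X'$ have the same component $(I-\Pi)X$. Compare $S(X)$ and $S(-X')$ with their common conditional mean. Since $S$ is odd, we obtain
$$\mathbb E\big(S(X)+S(X')\big)^2\le32\delta^2\varepsilon m.$$
If the two values have the same sign, then $|S(X)|\le|S(X)+S(X')|$. This has probability at most
$$\Pr\big(|S(X)|\le\varepsilon^{1/4}\sqrt m\big)+32\delta^2\sqrt\varepsilon.$$
Fix $\varepsilon>0$ so that this is at most $1/10$ for all large $m$. The choice does not depend on the chain.

*Step 3: the regret.* Put $\gamma=\frac12\tanh(\theta/2)$, and let $i$ be one of the first $k$ labels. By (13), each of $|b_i(X)|$ and $|b_i(X')|$ exceeds $\theta/2$ with probability at most $1/10$. Step 2 and (14) then show that, with probability at least $1/2$ for large $m$, the means $\mu_i(X)$ and $\mu_i(X')$ have opposite signs and absolute values at least $\gamma$.

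On this event, the common prediction has regret at least $\gamma$ at one of the two instances. Since they have the same law, the expected regret on label $i$ is at least $\gamma/4$. By (1), $r_H\ge\varepsilon\gamma/8$ for large $m$. ∎

The proof also covers classifiers that are arbitrary functions of the preceding labels and of one linear form of $x$. The obstruction is one of representation, since this CRF can be sampled in polynomial time [11]. By Theorem 1, it even admits a logistic chain whose log-loss regret per label is $O(\log m/m)$.

### 5.3 Discussion: Binary Relevance and Label Order

Below the threshold, Theorems 1 and 3 show that a CRF with $F=o(m)$ is close in $\bar d$ to a product distribution. One might expect binary relevance to suffice. However, the means of that distribution solve a nonlinear equation in $x$. A randomly ordered chain approximates the solution as it proceeds, with earlier labels serving as noisy nonlinear features. This gives a precise form to the hypothesis space explanation in [6, 18]. The following example shows that both the chain and its order matter, however small the norm of the couplings.

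**Proposition 1** *For every $\beta\in(0,1)$, there is $c>0$ such that, for all large even $m$, some CRF with one feature, $\|J\|=\beta$ and $\|J\|_{\mathrm F}^2=2\beta^2$ has both of the following properties.*

*(a) Binary relevance with affine threshold classifiers has Hamming regret at least $c$.*

*(b) There is an order in which every logistic chain has log-loss regret at least $cm$.*

Proof: Split the labels into two groups of size $n=m/2$. Put $J_{ij}=\beta/n$ between the groups and zero within them. Let $b_i(x)=-\beta x/2$ in the first group and $b_i(x)=x$ in the second, with $X$ uniform on $[-3,3]$.

By uniqueness, the fixed point in Theorem 3 is constant on each group. Its value $a(x)$ on the first group is the zero of the strictly decreasing function
$$z\mapsto\tanh\big(-\beta x/2+\beta\tanh(x+\beta z)\big)-z.$$
Thus $a$ is continuous and has the sign of $\tanh x-x/2$. It vanishes at $0$ and at two points $\pm x_0$, and takes both signs on each of $[-3,0]$ and $[0,3]$. Theorems 1 and 3 give $\bar d(P_x,\xi)\to0$ uniformly in $x$. By exchangeability, $\mu_i\to a$ uniformly on the first group.

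Every affine threshold classifier is constant on at least one of $(-3,0)$ and $(0,3)$. Part (a) follows from (1).

For (b), place the first group first and let $n/2\le k<n$. By convexity and exchangeability, it suffices to consider scores $w_0+w_1x+w_2M_k$ for label $k+1$. Since $\mathbb E|M_k-a(X)|\to0$, their expected losses converge pointwise in $w$ to
$$L(w)=\mathbb E\big[\ln(2\cosh s_w(X))-a(X)s_w(X)\big],\qquad s_w(x)=w_0+w_1x+w_2a(x).$$
The functions $1,x,a$ are linearly independent and $\max|a|<1$, so $L$ is coercive. By convexity, the minimal losses converge to $\min L$.

This minimum equals the limiting entropy $H(Y_{k+1}\mid X)$ only if $s_w=\operatorname{artanh}a$ for some $w$. Evaluating at $0$ and $x_0$ would force $w_0=w_1=0$. That is impossible, because $\operatorname{artanh}$ is not linear on any interval. Conditioning on earlier labels only lowers entropy, so each of these labels contributes at least a fixed positive amount to $r_{\log}$. All other contributions are nonnegative. ∎

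On the same example, the randomly ordered rescaled chain has expected log-loss regret $O(\log m)$ and vanishing expected Hamming regret.

## 6 CONCLUSIONS

Logistic chains are not pairwise CRFs, but they approximate them well when the squared Frobenius norm $F$ of the couplings is small compared with the number of labels. For $F\ge1$ and $m/F\to\infty$, the worst-case price in log-loss is asymptotically $\frac F2\ln(m/F)$, and a random order attains it. For any fixed $F>1$, the worst-case Hamming regret of the best chain under marginal inference vanishes when the bound on the spectral norm is below one. It stays bounded away from zero when that bound exceeds one.

Three questions remain. We have not treated spectral norm exactly one. Our Hamming guarantee for learned chains uses shared weights and norm constraints, and for unconstrained independent regressions we have proved only the log-loss bound. Finally, our results do not cover subset 0/1 loss or exact joint mode inference, in which the prediction of an early label may depend on all later classifiers.
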